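# Bounds on the Exchange Rate between Palindromic Duplication and Deletion Correcting Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code corrects $t$ tandem duplications exactly when it corrects $t$ tandem deletions, but the corresponding statement for palindromic errors is known to be false. In this work, we show that one direction survives if the number of errors is allowed to change. Let $f_{q,\ell}(t)$ be the least $T$ such that every $q$-ary code correcting $T$ palindromic duplications of length $\ell\ge2$ also corrects $t$ palindromic deletions of length $\ell$. We prove that $f_{q,\ell}(1)=2$. For each fixed $\ell$, we show that $f_{q,\ell}(t)$ has order $t\cdot\min\{t^2,\gamma_\ell^{\,q}\}$, uniformly in $q$ and $t$, for an explicit constant $\gamma_\ell>1$. Further, $f_{q,\ell}(t)=O(t^5)$ with a constant independent of $q$ and $\ell$, while $f_{2,\ell}(t)=\Omega(t^3)$ for $\ell\ge t^5$. In the opposite direction, no number of palindromic deletions guarantees the correction of a single duplication.

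## 1 Introduction

Data stored in the DNA of a living organism is exposed to the mutations that occur during replication. Among these are tandem duplications, which repeat a segment, and palindromic duplications, which repeat it in reversed order. For example, a palindromic duplication of length $3$ turns $CAGTTAC$ into $CAGT\underline{TGA}TAC$. The inverse operations are called tandem and palindromic deletions.

Levenshtein [3] proved that a code corrects $t$ insertions if and only if it corrects $t$ deletions. Lenz, Wachter-Zeh and Yaakobi [1, 2] proved the same for tandem errors, using the structure found in [4], and thereby transferred sphere packing bounds from deletions to duplications. For palindromic errors, they gave binary counterexamples with $t=1$ and length $2$ to both implications. These examples leave open whether the two error types are unrelated or only have different prices. We therefore ask *how many palindromic duplications a code must correct in order to be sure of correcting $t$ palindromic deletions*.

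We call this number the exchange rate $f_{q,\ell}(t)$, where $q\ge2$ is the alphabet size and $\ell\ge 2$ is the length of the errors. It is governed by the constant
$$\gamma_\ell=\min_{1\le\mu<\ell}\Big(1+\frac{\ell}{\ell-\mu}\Big)^{1/\mu},\tag{1}$$
where $\mu$ ranges over integers. The first values are $\gamma_2=3$, $\gamma_3=2$ and $\gamma_4=5^{1/3}$. Our main result (Theorems 2 and 4) is that, with absolute constants $c,C>0$,
$$c\,t\min\{t^2,\gamma_\ell^{\,q}\}\ \le\ f_{q,\ell}(t)\ \le\ C\,\ell\,t\min\{t^2,\gamma_\ell^{\,q}\}.\tag{2}$$
For fixed $\ell$, the exchange rate is thus linear in $t$ over the DNA alphabet and cubic over alphabets of size at least $2\log_{\gamma_\ell}t$. We also prove the bound $O(t^5)$, which, like Levenshtein's theorem, involves only the number of errors (Theorem 5). Its exponent cannot be lowered below $3$, even for binary codes (Theorem 3). We do not determine the best such exponent, nor the exact dependence on $\ell$ in (2).

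The closest earlier work is by Yohananov and Schwartz [7]. They constructed common descendants of words to prove that codes correcting an unlimited number of palindromic duplications of length $\ell\ge2$ have asymptotic rate zero. We borrow from [7], and from the expressiveness results in [5, 6], the idea of pushing symbols to the end of a prefix and of using this to make two words agree. Our problem is to count the duplications that this requires. Disjoint long duplications have been treated in [8], and packing bounds for several palindromic duplications have been derived in [9]. To our knowledge, no upper bound on $f_{q,\ell}(t)$ has been given before. The weight function in Section 3 is in the spirit of Conway's solitaire army [10], and the tracing of intervals in Section 5.4 resembles a technique for compressed strings [11].

For even $\ell$, complementing every second symbol is a bijection that turns reverse-complement duplications into palindromic ones [9, Theorem 4.1]. For even $\ell$, our bounds on the exchange rate therefore hold for reverse-complement errors as well.

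### 1.1 Preliminaries

Throughout, $q,\ell\ge2$ and $t\ge1$. We write $|x|$ for the length of a word $x$ and $x^{\mathrm R}$ for its reversal. A *factor* consists of consecutive symbols, and a *window* is a factor of length $\ell$. A palindromic duplication, or simply *duplication*, replaces a window $v$ by $vv^{\mathrm R}$. A palindromic deletion replaces a factor $vv^{\mathrm R}$ with $|v|=\ell$ by $v$. A code $\mathcal C\subseteq\mathbb Z_q^n$ corrects $t$ errors of a given type if no word is reached from two different codewords by at most $t$ such errors.

**Definition 1 (Exchange rate).** $f_{q,\ell}(t)$ is the least $T$ such that, for all $n$, every code $\mathcal C\subseteq\mathbb Z_q^n$ that corrects $T$ palindromic duplications of length $\ell$ also corrects $t$ palindromic deletions of length $\ell$.

A sequence of duplications is a *derivation*, and its result is a *descendant*. We distinguish *letters*, which are elements of the alphabet, from *symbols*, which are occurrences of letters and keep their identity during a derivation. Each inserted symbol is a copy of a symbol to its left. Following copies backwards leads to its *origin* in the starting word. The duplications that insert to the left of a given symbol form a derivation of the prefix before that symbol. Conversely, any derivation of a prefix can be carried out in the whole word. A derivation is specified by positions, so it applies to all words of the same length.

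Let $|u|<\ell$, and let the factor $u$ be followed by a factor $v$ of length $\ell-|u|$. The duplication $uv\to uvv^{\mathrm R}u^{\mathrm R}$ is a *jump* of $u$. It produces a reversed copy of $u$ that has passed $\ell-|u|$ symbols. Repeated jumps are always applied to the newest copy.

We abbreviate $\gamma=\gamma_\ell$, fix a minimizer $\lambda$ in (1), and set $g=\gamma^\lambda=1+\ell/(\ell-\lambda)$. Choosing $\mu=\lceil\ell/2\rceil$ in (1) gives the first of the following inequalities, and the others follow from it:
$$\gamma^\ell\le16,\qquad 2<g\le16,\qquad \frac{\ell}{\ell-\lambda}\le15,\qquad\lambda\ge\frac\ell4.\tag{3}$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except for a dependence shown by a subscript.

## 2 Basic Relations between Duplication and Deletion Codes

We start by expressing the exchange rate in terms of pairs of words.

**Lemma 1.** $f_{q,\ell}(t)$ is the least $T$ with the following property: whenever $x$ and $y$ are derived from one $q$-ary word by the same number $t'\le t$ of duplications, they have a common descendant after at most $T$ duplications each. Further, $f_{q,\ell}(t)\ge t$.

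*Proof.* Two words of equal length are confusable under $t$ palindromic deletions exactly when they are derived in this way. The property is therefore sufficient, and the codes $\{x,y\}$ show that it is necessary. The words $0^{(t+1)\ell}1^\ell$ and $0^\ell1^{(t+1)\ell}$ are derived from $0^\ell1^\ell$ by $t$ duplications each. A common descendant has length at least $2(t+1)\ell$, which takes $t$ further duplications. ∎

**Theorem 1.** $f_{q,\ell}(1)=2$ for all $q,\ell\ge2$.

*Proof.* Let $x$ and $y$ arise from $w$ by duplicating the windows that end at positions $i<j$, respectively, and let $v$ be the first of these windows. In $y$, replace $v$ by $vv^{\mathrm R}v$ using two duplications. In $x$, duplicate the inserted window $v^{\mathrm R}$. Now $w_{i+1}$ is again preceded by $v$, so the window ending in $w_j$ reads as it did in $w$. Duplicating it makes the two words equal.

For the lower bound, we extend an example from [1]. Both $x=01^{2\ell-2}010$ and $y=01^{2\ell}0$ arise from $01^\ell0$ by one duplication. A duplication in $y$ gives one of
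$$01^{2\ell-2}01^{\ell+1}0,\qquad01^{3\ell}0,\qquad01^{2\ell}001^{\ell-1}.$$
The only word with at most three zeros that one duplication produces from $x$ is $01^{3\ell-2}010$, which is not in this list. ∎

There is no exchange rate in the other direction.

*Example 1.* Let $v=0^{\ell-1}1$ and $\mathcal C=\{vv,\,vv^{\mathrm R}\}$. No palindromic deletion applies to $vv$, so $\mathcal C$ corrects any number of palindromic deletions. However, one duplication turns either codeword into $vv^{\mathrm R}v$.

## 3 Cost of Transporting Letters

When $\mu$ letters jump together across a long factor, they stretch it by a factor of about $1+\ell/(\ell-\mu)$. The next letters must then cross the stretched factor. This suggests that the cost grows by a factor $\gamma$ per letter. We show that no interleaving of duplications does better.

**Lemma 2.** Let $z$ be derived from $uvw$ by $N$ duplications, and let $e$ be the last symbol of $v$. Suppose that $k$ distinct letters, none of which occurs in $vw$, occur in $z$ to the right of $e$. Then
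$$\ell N\ge(|v|-\ell)(\gamma^k-1).$$

*Proof.* For a word of the derivation, let $E$ be the position of $e$. Let $n_p$ be the number of the $k$ letters whose last occurrence is at a position at most $p$. Define
$$\Phi=\sum_{p=1}^{E-\ell}(\gamma^{n_p}-1).$$
Initially $\Phi\ge(|v|-\ell)(\gamma^k-1)$, and finally $\Phi=0$. It suffices to show that one duplication lowers $\Phi$ by at most $\ell$.

Let the window occupy positions $a+1,\dots,a+\ell$, and denote the new counts by $n'_p$. We have $n'_p=n_p$ for $p\le a$. If $a+\ell\ge E$, then $E$ and $\Phi$ do not change.

Otherwise $E$ grows by $\ell$. The window no longer contains a last occurrence, so its positions contribute $\ell(\gamma^{n_a}-1)$ to the new sum. Match each old term of index $p>a$ with the new term of index $p+\ell$. The two are equal for $p>a+\ell$. For $1\le i\le\ell$ and $\mu=n_{a+\ell}-n_a$, we have
$$n_{a+i}\le n_a+\min\{i,\mu\},\qquad n'_{a+\ell+i}\ge n_a+\max\{0,i-\ell+\mu\}.$$
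Hence the matched terms lose at most
$$\gamma^{n_a}\sum_{i=1}^{\ell}\big(\gamma^{\min\{i,\mu\}}-\gamma^{\max\{0,i-\ell+\mu\}}\big)=\gamma^{n_a}(\ell-\mu)(\gamma^\mu-1)\le\gamma^{n_a}\ell.$$
All summands are nonnegative, so this bound also holds if only some of these terms appear in $\Phi$. The last inequality follows from (1), and is trivial for $\mu\in\{0,\ell\}$. The net loss is at most $\gamma^{n_a}\ell-\ell(\gamma^{n_a}-1)=\ell$. ∎

**Corollary 1.** Let $x$ be derived from $w$ by $N$ duplications. If $k$ of the symbols $w_1,\dots,w_i$ are origins of symbols to the right of $w_i$ in $x$, then $\gamma^k\le256(N+1)$.

*Proof.* We may assume that the letters of $w$ are distinct and, by (3), that $k>2\ell$. Lemma 2 applies to $v=w_{i-2\ell+1}\cdots w_i$ and $k-2\ell$ letters. It gives $\gamma^{k-2\ell}\le N+1$. ∎

## 4 Lower Bounds on the Exchange Rate

We let two derivations carry different sets of letters past a marker and then build a long barrier in front of it. A common descendant will have to carry *both* sets across one of the barriers.

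### 4.1 Two Words with Only Distant Common Descendants

Let $m\ge2$ satisfy $180g^m\le t$. Consider a word
$$w=A_mB_m\cdots A_1B_1\,M\,Z,\qquad|A_j|=|B_j|=\lambda,\quad|M|=|Z|=\ell,$$
whose $2m\lambda+2\ell$ letters are distinct.

For $j=1,\dots,m$ in this order, let $A_j$ jump until fewer than $\ell-\lambda$ symbols follow it. Call the result $x_0$. Each $A_j$ is still intact when its turn comes, and its last copy lies to the right of $M$. The number $N_j$ of duplications in the first $j$ rounds satisfies
$$N_j\le N_{j-1}+\frac{2\ell(j+1)+\ell N_{j-1}}{\ell-\lambda}\le gN_{j-1}+30(j+1).$$
Since $g>2$, we get $N_m\le90g^m\le t/2$. Define $y_0$ in the same way with the factors $B_j$.

The two derivations use at most $t$ duplications together. So $M$ has a factor $M'$ of length $h\ge\ell/(t+1)$ that neither of them interrupts. In $x_0$, repeatedly duplicate the window directly before $M'$, until $t$ duplications have been used in total. This window exists because $2m\lambda\ge\ell$. The resulting word $x$ has a new factor $V$ directly before $M'$, which has length at least $\ell t/2$ and at most $\ell$ distinct letters. Define $y$ and its factor $V'$ from $y_0$ in the same way.

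The next lemma allows a few exceptional letters, which will be needed for binary codes.

**Lemma 3.** Let $z$ and $z'$ be derived from $x$ and $y$, respectively, by $T$ duplications each. Suppose that every letter outside a set $F$ with $|F|<h$ occupies the same positions in $z$ and $z'$. Then
$$T\ge(t/2-2)\,(2^{-54}g^{2m}-1).$$

*Proof.* Let $k$ letters of $A_mB_m\cdots A_1B_1$ occur to the right of $M'$ in $x$. Corollary 1, applied to $x_0$, gives $\gamma^k\le256(90g^m+1)\le2^{15}\gamma^{m\lambda}$. All $m\lambda$ letters of the $A_j$ are among them, so at most $\log_\gamma2^{15}$ of them belong to the $B_j$.

Let $\mathcal B$ consist of the letters of the $B_j$ that are not in $F$, $V$ or $V'$ and do not occur to the right of $M'$ in $x$. Define $\mathcal A$ in the same way from the $A_j$ and $y$. By (3),
$$\gamma^{|\mathcal A|},\ \gamma^{|\mathcal B|}\ \ge\ 2^{-15}\gamma^{-3\ell}g^m\ \ge\ 2^{-27}g^m.$$

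Choose a symbol $\#$ of $M'$ whose letter is not in $F$. In every descendant of $w$, it is the first occurrence of its letter. It therefore has the same position in $z$ and $z'$. Let $e$ be the symbol of $V$ that is followed by exactly $\ell$ symbols of $V$, and define $e'$ in $V'$ likewise.

A letter $b\in\mathcal B$ occurs to the right of $\#$ in $y$, hence in $z'$, and hence in $z$. It does not occur there in $x$. So some duplication in the derivation of $z$ has a window containing both $\#$ and an occurrence of $b$ to the left of $\#$. This occurrence lies to the right of $e$. Thus all letters of $\mathcal B$ occur between $e$ and $\#$ in $z$. Similarly, all letters of $\mathcal A$ occur between $e'$ and $\#$ in $z'$.

By symmetry, assume that the position of $e$ in $z$ is at most that of $e'$ in $z'$. Then all letters of $\mathcal A\cup\mathcal B$ occur between $e$ and $\#$ in $z$. In the prefix of $x$ before $\#$, they occur only to the left of $V$. Apply Lemma 2 to this prefix, where $v$ is the part of $V$ ending in $e$. We obtain $\ell T\ge(|V|-2\ell)(\gamma^{|\mathcal A|+|\mathcal B|}-1)$, which proves the claim. ∎

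### 4.2 Bounds for General and Binary Alphabets

**Theorem 2.** For all $q,\ell\ge2$, we have $f_{q,\ell}(t)=\Omega\big(t\min\{t^2,\gamma_\ell^{\,q}\}\big)$.

*Proof.* Put $R=\min\{t^2,\gamma^q\}$. Since $f_{q,\ell}(t)\ge t$, we may assume that $R$ exceeds a large absolute constant. Take the largest $m$ with $180g^m\le t$ and $2m\lambda+2\ell\le q$. By (3), $g^{2m}=\Omega(R)$, and in particular $m\ge2$. The words $x$ and $y$ are $q$-ary. Lemma 3 with $F=\emptyset$ and Lemma 1 give the result. ∎

For long duplications, a random binary word can take the place of a word with distinct letters.

**Theorem 3.** For all $q,\ell\ge2$ with $\ell\ge t^5$, we have $f_{q,\ell}(t)=\Omega(t^3)$.

*Proof.* We may assume that $t$ is large. Take the largest $m$ with $180g^m\le t$, and construct $w,x,y$ over an auxiliary alphabet. Let $\varphi$ map its letters independently and uniformly to $\{0,1\}$.

Consider derivations of $z$ from $x$ and of $z'$ from $y$, each with $T\le t^3$ duplications. All words involved have length at most $4\ell t^3$, so there are at most $(4\ell t^3)^{2t^3+1}$ such pairs of derivations. For each pair, join two distinct letters if they appear in the same position of $z$ and $z'$. Let $F$ be the set of non-isolated letters in this graph.

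The equality $\varphi(z)=\varphi(z')$ requires $\varphi$ to be constant on every component, which has probability at most $2^{-|F|/2}$. For large $t$ and $\ell\ge t^5$,
$$(4\ell t^3)^{2t^3+1}\,2^{-\ell/(2t+2)}<1.$$
Hence we can fix $\varphi$ such that $\varphi(z)=\varphi(z')$ occurs only for pairs with $|F|<h$.

The binary words $\varphi(x)$ and $\varphi(y)$ are derived from $\varphi(w)$ by $t$ duplications each. If they have a common descendant after $T$ duplications, then either $T>t^3$ or Lemma 3 applies. In both cases $T=\Omega(t^3)$. ∎

## 5 Upper Bounds on the Exchange Rate

We construct a common descendant from left to right. The two words share a growing prefix $P$, and near its end we keep the material needed to reproduce their remaining differences. Corollary 1 limits the amount of this material. The main task is to carry it along at the optimal rate $\gamma$ per symbol.

### 5.1 Assembling a Suffix

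For even $\ell$, there is a parity constraint. We give each symbol a *sign*, the parity of its position. A duplication preserves the signs of existing symbols and gives each copy the opposite sign. In this section, words carry their signs, and occurrences of words must respect them. The *mirror image* $u^*$ is $u^{\mathrm R}$ with all signs changed, so a duplication reads $v\to vv^*$. A word is *proper* if its signs alternate. For odd $\ell$ there are no signs, $u^*=u^{\mathrm R}$, every word is proper, and all conditions on signs are regarded as satisfied.

A derivation from $P$ is *$\kappa$-sparse* if, for any $\ell$ consecutive symbols of $P$, at most $\kappa$ of its duplications insert into the gaps that follow these symbols. The end of the word counts as a gap. Such a derivation cuts a factor of length at most $\ell$ into at most $\kappa+1$ contiguous pieces. It makes at most $\kappa\lceil d/\ell\rceil$ insertions into the gaps following the last $d$ symbols. A $\kappa$-sparse derivation followed by a $\kappa'$-sparse one is $(\kappa+(\kappa+1)\kappa')$-sparse.

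We say that a derivation *assembles* $u$ if it turns $P$ into $P'uv$, where $P'$ contains all symbols of $P$, $|v|\le1$, and $v$ is empty whenever $u$ and $P$ end in the same sign. In particular, $v$ is empty for odd $\ell$.

**Lemma 4.** Let $|P|\ge\ell$. Let $u$ be a proper word with $1\le|u|\le\ell$ that occurs in $P$ as a subsequence in at most $\kappa$ contiguous pieces. Then $u$ can be assembled by an $O_\kappa(1)$-sparse derivation that inserts only to the right of the first symbol of this occurrence.

*Proof.* We may assume that $u$ and $P$ end in the same sign. Otherwise, we duplicate the last window and work in the prefix that omits the last symbol.

First let $u$ be a single piece with $|u|\le\ell/2$, and put $s=\ell-|u|$. Choose a window $v$ containing $u$ and replace it by $vv^*v$. The second $v$ contains a new copy of $u$ beyond position $\ell$. Let $d$ be the number of symbols after this copy. For even $\ell$, the number $d$ is even by the sign condition. For odd $\ell$, we make it even by duplicating the last window if necessary.

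While $d>0$, put $j=\min\{s,d/2\}$ and duplicate the window that ends $j$ symbols after the current copy. This creates a copy of $u^*$ followed by $s+d-2j$ symbols. One jump then creates a copy of $u$ followed by $d-2j$ symbols. Every round except possibly the last consists of two jumps and passes $2s\ge\ell$ symbols. The derivation is therefore $O(1)$-sparse, and it ends with a new copy of $u$ as a suffix.

In general, split the occurrence into at most $\kappa+2$ pieces of length at most $\ell/2$. Assemble the last piece. In the prefix before its new copy, assemble the preceding piece, and continue in this way. Insertions lie to the right of the piece being treated, so the remaining pieces stay intact. The sign condition holds at every stage because $u$ is proper. ∎

**Corollary 2.** Let $|P|\ge\ell$, and let $u$ be proper with $1\le|u|\le\ell$. Suppose that $u$ is a concatenation of at most $\kappa$ words, each of which is a factor of the last $d$ symbols of $P$ or the mirror image of such a factor. Then $u$ can be assembled by an $O_\kappa(1)$-sparse derivation with $O_\kappa(1+d/\ell)$ duplications.

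*Proof.* Split the factors so that each is shorter than $\ell$, and treat them in the order in which they are used in $u$. When its turn comes, a factor has been cut into $O_\kappa(1)$ pieces. Assemble it by Lemma 4 and duplicate the last window. Now both the factor and its mirror image occur to the right of all earlier symbols. After all factors have been treated, $u$ occurs as a subsequence in $O_\kappa(1)$ pieces, and we apply Lemma 4 once more. All insertions lie in the gaps following the last $d$ symbols of $P$, which gives the count. ∎

### 5.2 Registers

**Definition 2 (Registers).** A *register* is a nonempty proper word of length at most $\lambda$. A word *stores* the registers $u_1,\dots,u_m$ if they occur as disjoint factors beyond position $\ell$, in this order from right to left, with $u_j$ inside the last $2\ell j$ symbols.

Assembling a word disturbs the stored registers. The following lemma repairs them.

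**Lemma 5.** Suppose that registers $u_1,\dots,u_m$ occur in $P$ as subsequences beyond position $\ell$, each entirely to the left of the previous one. Suppose that $u_j$ has at most $\kappa$ pieces and lies inside the last $\kappa\ell j$ symbols. Then $O_\kappa(g^m)$ duplications turn $P$ into a word that stores $u_1,\dots,u_m$.

*Proof.* We treat $u_1,\dots,u_m$ in order. Let $N_j$ count the duplications in the first $j$ rounds. In round $j$, the prefix of $P$ that ends with the last symbol of $u_j$ is still unchanged. Assemble $u_j$ in this prefix by Lemma 4, using $O_\kappa(j)$ duplications. In the whole word, the new copy is followed by at most $1+\kappa\ell j+\ell N_{j-1}$ symbols.

Let this copy make pairs of jumps until fewer than $2(\ell-|u_j|)$ symbols separate it from the final copy of $u_{j-1}$, or from the end of the word if $j=1$. The copy and these separating symbols have total length at most $2\ell$. Later rounds insert only to their left, so the final word stores the registers. Each jump passes at least $\ell-\lambda$ symbols. By (3),
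$$N_j\le N_{j-1}+O_\kappa(j)+\frac{1+\kappa\ell j+\ell N_{j-1}}{\ell-\lambda}=gN_{j-1}+O_\kappa(j).$$
Since $g>2$, it follows that $N_m=O_\kappa(g^m)$. ∎

Now consider two words $Px'$ and $Py'$ whose common prefix $P$ stores some registers. We call $x'$ and $y'$ the *remainders* and use four instructions.

- **Compose.** Add a register that is a concatenation of at most three factors of registers or mirror images of such factors.
- **Discard.** Remove one register from the list.
- **Read.** If both remainders begin with $v$, where $1\le|v|\le\ell\le|Pv|$, remove $v$ from both and add it as at most four registers.
- **Write.** If a remainder begins with a word $X$ of length $\ell$ that is a concatenation of at most four registers, remove $X$ from that remainder.

By (3), four registers suffice to hold a proper word of length $\ell$.

**Lemma 6.** Suppose that there are at most $m$ registers before and after an instruction. Then $O(g^m)$ duplications in each word produce two words that consist of a common prefix storing the new registers, followed by the new remainders.

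*Proof.* Every duplication in $P$ is performed in both words, with one exception stated below. For Compose, assemble the new register by Corollary 2 with $d\le2\ell m$. For Read, append $v$ to $P$ and assemble a new copy of it.

For Write, assemble $X^*$ by Corollary 2. Since $PX$ is proper, $X^*$ and $P$ end in the same sign, so the new prefix ends in $X^*$. In one word this prefix is already followed by $X$. In the other word only, duplicate the window $X^*$. Then $X$ joins the common prefix.

In each case, we have used $O(m)$ duplications in an $O(1)$-sparse derivation and appended at most $\ell$ symbols. New registers lie to the right of all old ones. The hypotheses of Lemma 5 therefore hold with an absolute constant $\kappa$. They also hold after a Discard, with $\kappa=4$. Applying Lemma 5 completes the instruction. ∎

### 5.3 Bound for Duplications of a Given Length

Let $x$ and $y$ be derived from $w=w_1\cdots w_\nu$ by the same positive number of duplications, at most $t$. Write
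$$x=w_1X_1w_2X_2\cdots w_\nu X_\nu,\qquad y=w_1Y_1w_2Y_2\cdots w_\nu Y_\nu,\tag{4}$$
where $X_i$ and $Y_i$ consist of inserted symbols. Their lengths are multiples of $\ell$, and they are empty for $i<\ell$. Cut them into *blocks* of length $\ell$. There are at most $2t$ blocks.

Let $S_i$ be the set of $j\le i$ such that $w_j$ is the origin of a symbol to the right of $w_i$ in $x$ or in $y$. It contains the indices of all origins of symbols in $X_iY_i$. For $i<i'$ we have $S_{i'}\subseteq S_i\cup\{i+1,\dots,i'\}$. Corollary 1, applied to both derivations, gives
$$\gamma^{K}\le256^2(t+1)^2,\qquad\text{where }K=\max_i|S_i|.\tag{5}$$

Call $i$ a *stop* if $\ell$ divides $i$, if $i=\nu$, or if $X_iY_i$ is nonempty. A stop is *active* if $S_i\ne\emptyset$. In that case some copy crosses $w_i$, so $w_i$ belongs to a duplicated window. The symbols of $w$ in one window have consecutive indices, of which at most one is a multiple of $\ell$. Also, $\nu$ is active only if $X_\nu Y_\nu$ is nonempty. Hence there are at most $4t$ active stops.

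We start with $P$ empty and visit the stops in increasing order. The first stop is $\ell$. At an inactive stop, we discard all registers and move the symbols of $w$ since the previous stop into $P$, which needs no duplication. At an active stop $i$, we proceed as follows.

1. Read the at most $\ell$ symbols of $w$ since the previous stop.
2. Update a collection of registers, the *stock*, so that it represents $S_i$. Then discard the registers just read.
3. For each block of $X_i$ and then of $Y_i$, build it from the stock, write it, and discard the auxiliary registers.

At the end both remainders are empty, so we have reached a common descendant. The number of Discard instructions is at most four times the number of other instructions. The two upper bounds differ only in how the stock represents $S_i$.

**Theorem 4.** For all $q,\ell\ge2$, we have $f_{q,\ell}(t)=O\big(\ell\,t\min\{t^2,\gamma_\ell^{\,q}\}\big)$.

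*Proof.* Let the stock be a list of distinct letters that includes the letters of all $w_j$ with $j\in S_i$. Keep it in registers of length $\lambda$, of which the last may be shorter. Every stored letter is available with either sign, by taking a mirror image.

A required letter that is missing from the list has just been read. It replaces a letter that is no longer required if there is one, and is appended otherwise. This takes $O(1)$ instructions, and the list never has more than $K'=\min\{K,q\}$ entries. A block is built letter by letter with $O(\ell)$ instructions.

Altogether we use $O(\ell t)$ instructions and at most $K'/\lambda+O(1)$ registers at a time. By Lemma 6 and (5), each instruction costs $O(\gamma^{K'})=O(\min\{t^2,\gamma^q\})$ duplications. Lemma 1 completes the proof. ∎

Theorems 2 and 4 give (2). For the length $\ell=2$ studied in [1], we obtain $f_{q,2}(t)=\Theta(t\min\{t^2,3^q\})$. Since $\gamma_\ell\le3$, the DNA alphabet satisfies $f_{4,\ell}(t)=O(\ell t)$.

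### 5.4 Bound Independent of the Length and the Alphabet

To remove the factor $\ell$, we handle intervals of symbols instead of single letters.

Let $w=x^{(0)},\dots,x^{(t')}=x$ be the derivation of $x$, and let $U$ be an interval of symbols of $x$. Set $U^{(t')}=U$. Obtain $U^{(j-1)}$ from $U^{(j)}$ by replacing each symbol inserted in step $j$ by the symbol from which it was copied. Cutting $U^{(j)}$ at the two ends of the inserted word adds at most two intervals, and each resulting interval is mapped onto an interval of $x^{(j-1)}$. Thus every $U^{(j)}$ has at most $|U|$ symbols and consists of at most $2t+1$ intervals. The same holds for $y$. Taking for $U$ all symbols to the right of $w_i$, we see that $S_i$ consists of $O(t)$ intervals.

The *extract* of a set of symbols in a word is the concatenation of its maximal intervals, with one modification. Where two intervals would meet in equal signs, we put between them the mirror image of the last symbol of the first interval. An extract is therefore proper.

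**Theorem 5.** For all $q,\ell\ge2$, we have $f_{q,\ell}(t)=O(t^5)$.

*Proof.* By Theorem 4, we may assume that $\ell\ge t$. The extract of a set with $O(t)$ intervals then has only $O(\ell)$ additional symbols. We hold each extract in registers of length $\lambda$, of which the last may be shorter.

Suppose that a proper word of length $L$ is a concatenation of $r$ factors, or mirror images of factors, of words held in this way. It can be built from left to right with $O(r+L/\lambda)$ instructions. Indeed, cut the factors at all register boundaries of the source and the target, and append the resulting parts one at a time.

Let the stock be the extract of $S_i$ in $w$. Apart from the additional symbols, the new stock is a concatenation of $O(t)$ factors of the old stock and of the word just read, taken from left to right. Each additional symbol is obtained from the part already built. Since $K/\lambda=O(\log(t+1))$, an update takes $O(t)$ instructions. We discard each old register as soon as it has been passed. The old and new registers then hold at most $K+O(\ell)$ symbols together, so their number is at most $K/\lambda+O(1)$.

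To build a block $U$ of $X_i$, trace it back as above. The set $U^{(0)}$ has its indices in $S_i$, so its extract can be built from the stock with $O(t)$ instructions. The extract of $U^{(j)}$ is a concatenation of $O(t)$ factors of the extract of $U^{(j-1)}$ and mirror images of such factors. We build these extracts in turn, discarding each one after building the next. All have length $O(\ell)$, and the last is the block itself. This takes $O(t^2)$ instructions and $O(1)$ further registers. Blocks of $Y_i$ are treated in the same way.

In total there are $O(t^3)$ instructions. By Lemma 6 and (5), each costs $O(\gamma^K)=O(t^2)$ duplications. ∎

### 5.5 Comparison with Burst Deletion Correcting Codes

Tandem duplications preserve the root of a word [4], so words with different roots are never confused, however similar they are. Palindromic duplications behave differently. The proof of Theorem 4 builds a block from its letters alone, and so it applies to arbitrary blocks when all letters are available nearby.

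**Corollary 3.** There is an absolute constant $C$ with the following property. Let $\rho\ge\ell\ge2$ and $n\ge\rho+t\ell$. Suppose that all words of $\mathcal C\subseteq\mathbb Z_q^n$ have the same prefix of length $\rho$, and that every factor of length $\rho$ of a codeword contains all $q$ letters. If $\mathcal C$ corrects $\lceil C\gamma_\ell^{\,q}\rho t\rceil$ palindromic duplications of length $\ell$, then it corrects $t$ arbitrary bursts of exactly $\ell$ deletions each.

*Proof.* Suppose that $x,y\in\mathcal C$ are reduced to the same word $w$ by at most $t$ bursts. Then (4) holds with arbitrary words $X_i,Y_i$ whose lengths are multiples of $\ell$, possibly including initial words $X_0,Y_0$. There are at most $2t$ blocks, and $\nu\ge\rho$.

Suppose that the first $i$ with $X_iY_i$ nonempty satisfies $i<\rho$. The words $X_iw_{i+1}X_{i+1}$ and $Y_iw_{i+1}Y_{i+1}$ then begin with the same letter. Take this letter as the new $w_{i+1}$ and the remaining parts as the new $X_{i+1}$ and $Y_{i+1}$. Repeating this, we may assume that $X_iY_i$ is empty for all $i<\rho$.

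Now call a stop $i$ active if $X_{i'}Y_{i'}$ is nonempty for some $i\le i'<i+\rho$. There are $O(t\rho/\ell)$ active stops. Run the procedure of Section 5.3, keeping in stock every letter read since the last inactive stop. When the first block in a run of active stops is reached, the preceding $\rho$ symbols of $w$ have been read, and they form a factor of $x$. The stock thus contains all letters for the rest of this run.

We use $O(\rho t)$ instructions, each costing $O(\gamma^q)$ duplications. So $x$ and $y$ have a common descendant after $O(\gamma^q\rho t)$ duplications, which forces $x=y$. ∎

For fixed $q$ and $n\to\infty$, the constraint can be met by writing all letters periodically, with a rate loss that vanishes as $\rho$ grows. For fixed $q$, $\ell$ and $\rho$, correcting palindromic duplications on these words is therefore at least as demanding as correcting arbitrary burst deletions, up to a constant factor in the number of errors.
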